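# The Coupling That Attains the Squared Wasserstein-2 Distance between Two Elliptic Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Wasserstein-2 ($W_2$) distance on $L^2([0,T];\mathbb R^d)$ serves as a loss for reconstructing stochastic differential equations (SDEs). We ask how the coupling that attains it pairs the trajectories. For two SDEs with smooth coefficients having bounded derivatives, and with bounded, uniformly elliptic diffusion matrices, we show that this coupling is unique and is given by an invertible map. The map may look into the future and the two laws may be mutually singular, yet it obeys a local rule. Increments of one path equal those of the other multiplied by the optimal transport matrix between the two instantaneous noise covariances, up to a remainder of finite $p$-variation for every $p>4/3$. This determines the quadratic covariation of the pair. For deterministic initial values we also prove a dichotomy: the time-decoupled, ordinary and adapted $W_2$ distances are either all equal or all different. They are equal exactly when the optimal map is non-anticipating, and the map then acts pointwise in time.

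**Keywords:** Wasserstein distance, stochastic differential equation, optimal transport map, quadratic covariation, time-decoupled loss

## 1. Introduction

Noisy dynamics in continuous time are commonly described by a stochastic differential equation

$$dX_t=f(X_t,t)\,dt+\sigma(X_t,t)\,dB_t,\qquad t\in[0,T],\tag{1}$$

with drift $f$, diffusion coefficient $\sigma$ and Brownian motion $B$. Xia et al. (2024) proposed fitting such an equation to data by minimizing the squared $W_2$ distance between path laws, with the $L^2$ norm in time as the ground metric. They bound this distance from above by driving both equations with one Brownian motion. They bound it from below by transporting each time marginal separately, which gives their time-decoupled loss. Neither construction need be optimal on path space. This leaves a basic question: *which pairing of trajectories does the distance itself use?*

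Brenier's theorem (Brenier, 1991) extends to Hilbert spaces when the source measure is sufficiently diffuse (Cuesta and Matrán, 1989; Ambrosio et al., 2008; González-Sanz et al., 2023). These results produce an optimal map but do not describe its action on the fine structure of a path. Explicit formulas are available for Gaussian measures (Olkin and Pukelsheim, 1982; Gelbrich, 1990), and hence for linear SDEs with additive noise. On Wiener space there is an existence and regularity theory for the Cameron–Martin cost (Feyel and Üstünel, 2004; Bogachev and Kolesnikov, 2013). That cost itself forces the displacement to be smoother than the paths, and it is infinite between paths with different quadratic variations. Recent work on Wasserstein distances between general Itô laws, such as He and Yuan (2026), concerns sampling rates.

Much more is known when couplings must respect the flow of time. The synchronous coupling is then optimal for scalar SDEs (Bion-Nadal and Talay, 2019; Backhoff-Veraguas et al., 2022). Cont and Lim (2024) characterize the admissible couplings, and Jiang and Lim (2026) give further optimality results. In that setting the pair of paths is a semimartingale, so Itô calculus applies. For the ordinary $W_2$ distance there is no such structure, and it is not clear in advance that the optimal pair has a quadratic covariation.

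In this paper we show that it has one, compute it, and prove a stronger pathwise statement, for smooth uniformly elliptic SDEs in any dimension. We then determine, for deterministic initial values, when time decoupling is exact. We know of no earlier result on the small-scale structure of the unconstrained optimal coupling between nonlinear SDEs with different diffusion coefficients.

## 2. Definitions and Outline

We compare Eq. (1) in $\mathbb R^d$ with

$$d\hat X_t=\hat f(\hat X_t,t)\,dt+\hat\sigma(\hat X_t,t)\,d\hat B_t,\qquad t\in[0,T],\tag{2}$$

and write $\mu,\hat\mu$ for the two path laws and $\mu(t),\hat\mu(t)$ for their time marginals.

**Assumption A.** The functions $f,\hat f$ and the $d\times d$ matrices $\sigma,\hat\sigma$ are smooth in $(x,t)$, and all their partial derivatives of positive order are bounded. The matrices $\sigma,\hat\sigma,\sigma^{-1},\hat\sigma^{-1}$ are bounded. Each initial value has finite moments of all orders and is independent of its own driving Brownian motion.

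Since $\sigma$ is invertible, $B$ is a function of $X$, and likewise $\hat B$ is a function of $\hat X$. Both are therefore defined under every coupling of $\mu$ and $\hat\mu$.

**Definition 1.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2([0,T];\mathbb R^d)$. The squared $W_2$ distance and its time-decoupled version are

$$W_2^2(\mu,\hat\mu)=\inf\mathbb E\|X-\hat X\|^2,\qquad \tilde W_2^2(\mu,\hat\mu)=\int_0^TW_2^2\big(\mu(t),\hat\mu(t)\big)\,dt,$$

where the infimum runs over all couplings. For deterministic initial values, a coupling is *bicausal* if $B$ and $\hat B$ are Brownian motions in the filtration generated by $(X,\hat X)$. Restricting the infimum to bicausal couplings defines the squared adapted distance $AW_2^2(\mu,\hat\mu)$.

Clearly $\tilde W_2\le W_2\le AW_2$. For the relation with the usual definition of bicausality, see Backhoff-Veraguas et al. (2022, Proposition 2.2) and Cont and Lim (2024).

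**Definition 2.** Put $a=\sigma\sigma^\top(x,t)$ and $\hat a=\hat\sigma\hat\sigma^\top(\hat x,t)$. The *Bures matrix*

$$H(x,\hat x,t)=a^{-1/2}\big(a^{1/2}\hat a\,a^{1/2}\big)^{1/2}a^{-1/2}$$

is the unique symmetric positive definite solution of $HaH=\hat a$.

The matrix $H$ is the optimal map from $\mathcal N(0,a)$ to $\mathcal N(0,\hat a)$. Under Assumption A, the matrices $H^{\pm1}$ and $H^{\pm1/2}$ are bounded and have bounded derivatives. Along a coupled pair of paths we write $H_t=H(X_t,\hat X_t,t)$, $a_t=a(X_t,t)$, and so on.

Our contributions, all under Assumption A, are the following.

1. In Section 3 we show that the optimal coupling is unique and invertible. We then prove our main result: under this coupling, $\hat X_t-\hat X_s$ equals $H_s(X_t-X_s)$ up to a remainder that is smoother than either path.
2. In Section 4 we show that, for deterministic initial values, $\tilde W_2=W_2$ if and only if $W_2=AW_2$, and we characterize the pairs of SDEs for which this happens.
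3. In Section 5 we work out examples, including two of the test equations of Xia et al. (2024).

Section 6 lists what remains open. The proofs are in the Appendices.

## 3. The optimal coupling of two SDEs

We first show that "the" optimal coupling is well defined.

**Theorem 1.** Under Assumption A, exactly one coupling attains $W_2^2(\mu,\hat\mu)$. There are Borel maps $\mathcal T,\hat{\mathcal T}$ such that $\hat X=\mathcal T(X)$ and $X=\hat{\mathcal T}(\hat X)$ almost surely under this coupling.

The proof, in Appendix A, follows a known route. A monotone relation is single-valued outside countably many Lipschitz hypersurfaces (Zajíček, 1978; González-Sanz et al., 2023), and we check that an elliptic SDE law does not charge such sets.

Next we describe how $\mathcal T$ acts on increments. For $s\le t$ define

$$R_{s,t}=\hat X_t-\hat X_s-H_s\,(X_t-X_s).$$

**Theorem 2.** Let Assumption A hold and let $(X,\hat X)$ be the optimal coupling. For every $\theta<3/2$ there is a constant $C$ such that

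$$\int_0^{T-r}\mathbb E|R_{t,t+r}|^2\,dt\le Cr^{\theta},\qquad 0<r\le T.\tag{3}$$

Moreover, for every $p>4/3$, almost surely,

$$\sup_{0=t_0<\dots<t_n=T}\ \sum_i|R_{t_i,t_{i+1}}|^p<\infty.\tag{4}$$

For an arbitrary coupling, the left side of Eq. (3) can be of order $r$, and one only has Eq. (4) for $p>2$. In the language of Gubinelli (2004), Theorem 2 identifies $H$ as the derivative of $\hat X$ with respect to $X$. The function $H$ involves neither the drifts nor the horizon $T$.

**Corollary 3.** Under the hypotheses of Theorem 2, the following hold.

(a) Along any deterministic partitions of $[0,t]$ with mesh tending to zero,

$$\sum_i(\hat X_{t_{i+1}}-\hat X_{t_i})(X_{t_{i+1}}-X_{t_i})^\top\longrightarrow\int_0^tH_sa_s\,ds\quad\text{in probability}.\tag{5}$$

(b) The processes $(1-\lambda)X+\lambda\hat X$, $\lambda\in[0,1]$, whose laws form the $W_2$ geodesic from $\mu$ to $\hat\mu$, have in the same sense the quadratic variation

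$$\int_0^t\big((1-\lambda)I+\lambda H_s\big)\,a_s\,\big((1-\lambda)I+\lambda H_s\big)\,ds.$$

Thus the instantaneous covariance follows the Gaussian $W_2$ geodesic from $a_s$ to $\hat a_s$.

(c) If $d=1$ and $\sigma,\hat\sigma>0$, then $\hat B-B$ almost surely has finite $p$-variation for every $p>4/3$.

By part (c), the optimal coupling of two scalar SDEs is synchronous at small scales. This property is not shared by nearly optimal couplings. Resampling the two paths independently between the points of a fine grid changes the cost arbitrarily little, yet makes their fluctuations conditionally independent.

The proof of Theorem 2, in Appendix B, therefore uses exact optimality. On a short time window we resample both paths with common noise, keeping their endpoints and time integrals. This preserves both laws, so it cannot lower the cost. Averaging over the position of the window gives a differential inequality in the window length, from which Eq. (3) follows. The argument is modeled on harmonic replacement in elliptic regularity theory, applied here in the time variable. Corollary 3 is proved in Appendix C.

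## 4. Exactness of the time-decoupled squared $W_2$ loss

Call $\mathcal T$ *non-anticipating* if, for every $t$, the restriction $\hat X|_{[0,t]}$ is almost surely a measurable function of $X|_{[0,t]}$. The next theorem shows that an optimal map which does not use the future does not use the past either.

**Theorem 4.** Let Assumption A hold with deterministic initial values $x_0,\hat x_0$. The following are equivalent.

(i) $\tilde W_2(\mu,\hat\mu)=W_2(\mu,\hat\mu)$.

(ii) $\mathcal T$ is non-anticipating.

(iii) $W_2(\mu,\hat\mu)=AW_2(\mu,\hat\mu)$.

(iv) There is a smooth $g:\mathbb R^d\times[0,T]\to\mathbb R^d$, with $\nabla_xg$ symmetric and positive definite, such that $(g(X_t,t))_{t\le T}$ has law $\hat\mu$.

In that case $\mathcal T(X)_t=g(X_t,t)$, and one can take $g$ with $\nabla_xg(x,t)=H(x,g(x,t),t)$. Otherwise $\tilde W_2<W_2<AW_2$.

The synchronous coupling is bicausal, so it is strictly suboptimal whenever (iv) fails.

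Theorem 4 has two finite-dimensional precedents. For vectors with continuous marginals, $W_2^2$ is the sum of the coordinatewise costs exactly when the two vectors share a copula (Cuesta-Albertos et al., 1993). It is also a familiar fact that a smooth triangular gradient map acts coordinatewise, since its Jacobian is both symmetric and triangular. On path space, $\mathcal T$ is only known to be measurable. In Appendix D, Theorem 2 supplies the regularity needed for the symmetry argument.

For scalar equations the criterion is explicit. Suppose $\sigma>0$ and put $F(x,t)=\int_{x_0}^x dy/\sigma(y,t)$. Then $L_t=F(X_t,t)$ solves $dL_t=b(L_t,t)\,dt+dB_t$ for a smooth function $b$. Define $\hat F,\hat L,\hat b$ in the same way from Eq. (2).

**Corollary 5.** In Theorem 4, let $d=1$ and $\sigma,\hat\sigma>0$. Then (i)–(iv) hold if and only if there is a smooth function $c$ with $c(0)=0$ and

$$\hat b\big(z+c(t),t\big)=b(z,t)+c'(t)\qquad\text{for all }z,t.\tag{6}$$

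## 5. Examples

All initial values in this section are deterministic.

**Example 1.** Take two Ornstein–Uhlenbeck equations with $f=m(t)-kx$ and $\hat f=\hat m(t)-\hat kx$, where $m,\hat m$ are smooth and $\sigma,\hat\sigma>0$ are constant. This family contains Example 3 of Xia et al. (2024). Differentiating Eq. (6) in $z$ gives $k=\hat k$. When $k=\hat k$, Eq. (6) is a linear differential equation for $c$ and has a solution. Time decoupling is therefore exact precisely when the two relaxation rates agree, whatever the forcing terms and noise levels.

**Example 2.** Take $f=\hat f=\tfrac12-\cos x$ and $x_0=\hat x_0=0$, as in Example 1 of the same paper, with positive constants $\sigma\ne\hat\sigma$. Differentiating Eq. (6) in $z$ at $t=0$ would give $\sin(\hat\sigma z)=\sin(\sigma z)$ for all $z$, which is false. Hence $\tilde W_2<W_2<AW_2$ and the optimal map anticipates. Even so, $\hat X/\hat\sigma-X/\sigma$ has zero quadratic variation.

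**Example 3.** Let $d=2$, $\sigma=\operatorname{diag}(1,2)$ and $\hat\sigma=(H\sigma^2H)^{1/2}$, where $H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. For any drifts satisfying Assumption A, the optimal pair has covariation $tH\sigma^2$. The synchronous pair has covariation $t\hat\sigma\sigma$. These differ, because $H\sigma$ is not symmetric. No choice of drifts makes the synchronous coupling optimal.

**Example 4.** Let $d=1$, $X=B$ and $\hat X=2B+\sin B$. Assumption A holds, and this coupling is optimal by Theorem 4. Here

$$R_{s,t}=-\tfrac12\sin(B_s)(B_t-B_s)^2+O(|B_t-B_s|^3),$$

so the left side of Eq. (3) is of exact order $r^2$ as $r\to0$. Thus Eq. (3) cannot hold in general with $\theta>2$.

## 6. Summary and Conclusions

For smooth uniformly elliptic SDEs, the squared $W_2$ distance is attained by a unique invertible map on paths. At small scales this map multiplies increments by the Bures matrix of the two diffusion coefficients. For deterministic initial values, it either acts pointwise in time, in which case the time-decoupled loss is exact, or it uses the future of the path.

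We have not determined the best exponent in Eq. (3). Theorem 2 and Example 4 place it between $3/2$ and $2$. Degenerate noise, as in the Cox–Ingersoll–Ross model, is also not covered, since our resampling step uses the invertibility of $\sigma$.

## Appendix A. Proof of Theorem 1

We use the following facts about measures with finite second moments on a separable Hilbert space (Villani, 2009, Theorems 4.1 and 5.10). An optimal coupling exists. A coupling is optimal if and only if its support $\Gamma$ is cyclically monotone, meaning that

$$\sum_{i=1}^n\langle y_i,x_i-x_{i+1}\rangle\ge0\quad\text{whenever }(x_i,y_i)\in\Gamma,\ x_{n+1}=x_1.\tag{7}$$

Let $\Gamma$ be the support of an optimal coupling and put $\Gamma(x)=\{y:(x,y)\in\Gamma\}$. Fix $v$ in a countable dense subset of $L^2$, rationals $\alpha<\beta$, and an integer $N\ge1$. Let $A$ be the set of $x$ for which there are $y,y'\in\Gamma(x)$ with

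$$\|y\|,\|y'\|\le N,\qquad \langle y,v\rangle\le\alpha,\qquad\langle y',v\rangle\ge\beta.$$

These countably many sets cover all $x$ for which $\Gamma(x)$ has more than one element. We show that $\mu(\bar A)=0$.

Take $x_1,x_2\in A$ and $\lambda>0$, and set $h=(x_2-x_1)/\lambda-v$. Eq. (7) with $n=2$ gives

$$0\le\langle y_2-y_1',v+h\rangle\le\alpha-\beta+2N\|h\|.$$

Passing to the closure, with $\kappa=(\beta-\alpha)/(2N)$,

$$\|(x_2-x_1)/\lambda-v\|\ge\kappa\qquad\text{for all }x_1,x_2\in\bar A,\ \lambda>0.\tag{8}$$

Let $e$ be a Cameron–Martin path, and let $X^\lambda$ solve Eq. (1) with $B+\lambda e$ in place of $B$. As $\lambda\to0$, the quotient $(X^\lambda-X)/\lambda$ converges in probability in $L^2$ to

$$(D_eX)_t=J_t\int_0^tJ_u^{-1}\sigma_u\,\dot e_u\,du,$$

where $J$ is the continuous, invertible Jacobian of the stochastic flow (Nualart, 2006, Section 2.3.1).

Also $\mathbf 1_{\bar A}(X^\lambda)\to\mathbf 1_{\bar A}(X)$ in probability. Indeed, such convergence is clear for bounded continuous functions of $(X_0,B)$. It extends to bounded measurable ones by approximation, because the Cameron–Martin densities are bounded in $L^2(\mathbb P)$ for $\lambda\le1$.

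By Eq. (8), the event $\{X\in\bar A,\ \|D_eX-v\|<\kappa\}$ is therefore null. Almost surely, the bounded operator $e\mapsto D_eX$ has dense range in $L^2$, since its range consists of all products of $J$ with Cameron–Martin paths. Taking the union of the null events over a countable dense set of $e$ gives $\mu(\bar A)=0$.

Every optimal coupling is thus induced by a Borel map. The average of two optimal couplings is optimal, so their maps agree $\mu$-almost everywhere. Exchanging the two SDEs gives $\hat{\mathcal T}$. ∎

## Appendix B. Proof of Theorem 2

It suffices to treat $\theta=1+\gamma$ with $0<\gamma<1/2$. Constants $C$ may depend on the exponents, $d$, $T$ and the bounds in Assumption A, but not on the window $[s,s+r]\subset[0,T]$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. Paths on $[0,1]$ are measured in $L^2([0,1])$.

Under any coupling and for every finite $p$, the increments of $X$, $\hat X$, $H^{\pm1}$ and $H^{\pm1/2}$ over $[s,t]$ have $L^p(\mathbb P)$ norm at most $C\sqrt{t-s}$.

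### B.1 Rescaling a window

For $u\in[0,1]$ put

$$Y_u=\frac{X_{s+ru}-X_s}{\sqrt r},\qquad \hat Y_u=\frac{\hat X_{s+ru}-\hat X_s}{\sqrt r},\qquad w_u=\frac{B_{s+ru}-B_s}{\sqrt r}.$$

For a continuous path $y$ with $y_0=0$, define

$$\bar y=\int_0^1y_u\,du,\qquad \ell(y)=\Big(y_1,\ \sqrt{12}\,(\bar y-\tfrac12y_1)\Big),\qquad (Py)_u=uy_1+6u(1-u)(\bar y-\tfrac12y_1).$$

Thus $Py$ is the parabola with the same endpoints and mean as $y$, and it is determined by $\ell(y)$.

The vector $\xi=(\xi_1,\xi_2)=\ell(w)$ is standard Gaussian in $\mathbb R^{2d}$, and $(Pw)_u=u\xi_1+\sqrt3\,u(1-u)\xi_2$. The functions $u$ and $\sqrt3\,u(1-u)$ are orthonormal in the Cameron–Martin space, and $\xi$ consists of the corresponding coordinates of $w$. Hence $Z^0=w-Pw$ is independent of $\xi$.

Following Foster et al. (2020), we call a process with the law of $Z^0$ a *Brownian arch*. It is centered, its law is invariant under orthogonal matrices, and

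$$\mathbb E\int_0^1Z^0_u(Z^0_u)^\top du=\Big(\frac12-\frac13-\frac1{10}\Big)I=\frac I{15}.\tag{9}$$

**Lemma 6.** There is $p>1$ such that, on an extension of the probability space of $X$, one can find a Brownian arch $Z$ independent of $(X_s,\ell(Y))$ with

$$\|Y-PY-\sigma_sZ\|_p\le Cr^\gamma.$$

*Proof.* The difference $\Delta=Y-\sigma_sw$ satisfies

$$d\Delta_u=\sqrt r\,f(X_s+\sqrt rY_u,s+ru)\,du+\big[\sigma(X_s+\sqrt rY_u,s+ru)-\sigma_s\big]dw_u.$$

As functions of $Y_u$, both coefficients are bounded by $C\sqrt r(1+|X_s|+|Y_u|)$, and their first two derivatives are bounded by $C\sqrt r$. By the standard estimates (Nualart, 2006, Theorems 2.2.1 and 2.2.2), $Y_u$ and its first two Malliavin derivatives with respect to $w$ have all moments bounded, uniformly in $u,s,r$. It follows that, for every finite $p$,

$$\sup_u\big(\|\Delta_u\|_p+\|D\Delta_u\|_p+\|D^2\Delta_u\|_p\big)\le C\sqrt r.\tag{10}$$

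Write $\ell(\sigma_s^{-1}Y)=\xi+\Psi$, and regard $\Psi=\ell(\sigma_s^{-1}\Delta)$ as a function of the independent variables $\xi$ and $V=(X_s,Z^0)$. Its derivatives in $\xi$ are Malliavin derivatives along fixed unit directions. Hence

$$\|\Psi\|_2+\|\nabla\Psi\|_2+\|\nabla^2\Psi\|_2\le C\sqrt r.$$

We compare $(\xi+\Psi,V)$ with $(\xi,V)$ by a localized integration by parts, as in Bally and Caramellino (2014). Let $\chi\in[0,1]$ be a smooth function of $\nabla\Psi$, equal to $1$ when $|\nabla\Psi|\le1/4$ and to $0$ when $|\nabla\Psi|\ge1/2$. Then $\mathbb E(1-\chi)\le Cr$. For $\lambda\in[0,1]$ put $v_\lambda=\chi(I+\lambda\nabla\Psi)^{-1}\Psi$.

Let $\varphi$ be a test function with $|\varphi|\le1$, smooth in its first argument with bounded gradient. Then

$$\frac d{d\lambda}\mathbb E\big[\chi\,\varphi(\xi+\lambda\Psi,V)\big]=\mathbb E\big[v_\lambda\cdot\nabla_\xi\{\varphi(\xi+\lambda\Psi,V)\}\big]=\mathbb E\big[\varphi(\xi+\lambda\Psi,V)(\xi\cdot v_\lambda-\operatorname{div}v_\lambda)\big].$$

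The last expression is bounded in absolute value by

$$C\,\mathbb E\big[|\xi||\Psi|+|\nabla\Psi|+|\Psi||\nabla^2\Psi|\big]\le C\sqrt r.$$

So the laws of $(\xi+\Psi,V)$ and $(\xi,V)$ are within $C\sqrt r$ in total variation. Since $Z^0$ is independent of $(X_s,\xi)$, the joint law of $(X_s,\ell(Y))$ and $Z^0$ is within $C\sqrt r$ of the product of its two marginals.

Now couple, maximally, the conditional law of $Z^0$ given $(X_s,\ell(Y))$ with its unconditional law (Berbee, 1979). This gives an arch $Z$ independent of $(X_s,\ell(Y))$ with $\mathbb P(Z\ne Z^0)\le C\sqrt r$. We have

$$Y-PY-\sigma_sZ=(\Delta-P\Delta)+\sigma_s(Z^0-Z).$$

The first term is $O(\sqrt r)$ in every $L^p$ by Eq. (10). The second has bounded moments of all orders and vanishes outside an event of probability at most $C\sqrt r$. Hölder's inequality gives the claim for any $p>1$ with $1/(2p)>\gamma$. ∎

### B.2 Resampling with common noise

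Define

$$q(y,z)=\int_0^1\big(y\cdot z-Py\cdot Pz\big)\,du,\qquad Q(y)=\int_0^1\big(yy^\top-Py\,(Py)^\top\big)\,du.$$

The next lemma is the only place where optimality enters.

**Lemma 7.** Under the optimal coupling,

$$\mathbb E\,q(Y,\hat Y)\ge\tfrac1{15}\mathbb E\operatorname{tr}(H_sa_s)-Cr^\gamma.$$

*Proof.* Let $\Lambda$ be a regular conditional law of $Y$ given $(X_s,\ell(Y),Z)$ in Lemma 6. Let $\hat\Lambda$ be the corresponding kernel for Eq. (2).

Start from the optimal pair $(X,\hat X)$ and take a new arch $Z$ independent of it. The matrix $O=\hat\sigma_s^{-1}H_s\sigma_s$ is orthogonal, because $H_sa_sH_s=\hat a_s$. Hence $OZ$ is also an arch independent of $(X,\hat X)$. Given $(X,\hat X,Z)$, draw

$$Y'\sim\Lambda\big(X_s,\ell(Y),Z\big),\qquad\hat Y'\sim\hat\Lambda\big(\hat X_s,\ell(\hat Y),OZ\big).$$

Then $\ell(Y')=\ell(Y)$ and $\ell(\hat Y')=\ell(\hat Y)$. Let $X'$ equal $X$ outside the window, and put $X'_{s+ru}=X_s+\sqrt rY'_u$ inside it. Define $\hat X'$ in the same way.

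We check that $X'$ has law $\mu$. By the independence in Lemma 6, integrating out $Z$ shows that the conditional law of $Y'$ given $(X,\hat X)$ is the conditional law of $Y$ given $(X_s,\ell(Y))$. These variables determine $X_{s+r}$. By the Markov property, this is also the conditional law of $Y$ given $\ell(Y)$ and the whole path $X$ outside $(s,s+r)$. So $X'\sim\mu$, and likewise $\hat X'\sim\hat\mu$.

Optimality now gives $\mathbb E\langle X,\hat X\rangle\ge\mathbb E\langle X',\hat X'\rangle$. On the window,

$$\int_s^{s+r}X_t\cdot\hat X_t\,dt=rX_s\cdot\hat X_s+r^{3/2}\Big(X_s\cdot\int_0^1\hat Y+\hat X_s\cdot\int_0^1Y\Big)+r^2\int_0^1Y\cdot\hat Y.$$

Resampling preserves the means, so only the last term changes. Therefore

$$\mathbb E\int_0^1Y\cdot\hat Y\ge\mathbb E\int_0^1Y'\cdot\hat Y'.$$

The triples $(X_s,Y',Z)$ and $(\hat X_s,\hat Y',OZ)$ have the laws constructed in Lemma 6. By Hölder's inequality, the right side equals

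$$\mathbb E\int_0^1(PY+\sigma_sZ)\cdot(P\hat Y+H_s\sigma_sZ)+O(r^\gamma).$$

Since $Z$ is centered and independent of $(X,\hat X)$, Eq. (9) shows that this is $\mathbb E\int_0^1PY\cdot P\hat Y+\frac1{15}\mathbb E\operatorname{tr}(H_sa_s)+O(r^\gamma)$. ∎

### B.3 Averaging over the position of the window

Fix $r$ and let $s$ vary. Put $\eta_s=Q(Y)-a_s/15$ and $\hat\eta_s=Q(\hat Y)-\hat a_s/15$. The matrix $H_s$ may depend on the future of $X$, so we cannot simply condition on the past to estimate $\mathbb E\operatorname{tr}(H_s\eta_s)$. We use its regularity in $s$.

**Lemma 8.** Under any coupling,

$$\Big|\int_0^{T-r}\mathbb E\operatorname{tr}(H_s\eta_s)\,ds\Big|+\Big|\int_0^{T-r}\mathbb E\operatorname{tr}(H_s^{-1}\hat\eta_s)\,ds\Big|\le Cr^\gamma.$$

*Proof.* The two terms are symmetric, so we treat the first. By Eq. (10) we may replace $\eta_s$ by

$$\eta_s^0=\sigma_s\big(Q(w)-I/15\big)\sigma_s^\top$$

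at a cost of $C\sqrt r$. Let $(\mathcal F_t)$ be the filtration of $X$. The matrix $\eta^0_s$ is bounded in $L^2$ and is $\mathcal F_{s+r}$-measurable. By Eq. (9) it has mean zero given $\mathcal F_s$. Thus $\eta^0_s$ and $\eta^0_{s'}$ are orthogonal when $|s-s'|\ge r$, and for every interval $J$,

$$\Big\|\int_J\eta_s^0\,ds\Big\|_2\le C\sqrt{r|J|}.\tag{11}$$

Divide $[0,T-r]$ into $2^k$ equal intervals, and let $H^{(k)}_s$ be the value of $H$ at the left endpoint of the interval containing $s$. Let $n\ge0$ be the least integer with $2^{-n}T\le r$, and write

$$H=H^{(0)}+\sum_{k=1}^n\big(H^{(k)}-H^{(k-1)}\big)+\big(H-H^{(n)}\big).$$

The first term contributes at most $C\sqrt r$ by Eq. (11). So does the last, since $\|H_s-H_s^{(n)}\|_2\le C\sqrt r$.

The difference $H^{(k)}-H^{(k-1)}$ is constant in time on each of the $2^k$ intervals and has $L^2$ norm at most $C2^{-k/2}$. By Cauchy–Schwarz and Eq. (11), it contributes at most

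$$C\,2^k\,2^{-k/2}\sqrt{r2^{-k}}=C\sqrt r.$$

The total is at most $C\sqrt r\,(1+\log(T/r))\le Cr^\gamma$. ∎

### B.4 Proof of Eq. (3)

Put $U=H_s^{-1/2}\hat Y-H_s^{1/2}Y$. Since $H_s$ is symmetric,

$$q(U,U)=\operatorname{tr}\big(H_sQ(Y)\big)+\operatorname{tr}\big(H_s^{-1}Q(\hat Y)\big)-2q(Y,\hat Y).$$

Moreover $\operatorname{tr}(H_s^{-1}\hat a_s)=\operatorname{tr}(H_sa_s)$. Lemmas 7 and 8 therefore give

$$\int_0^{T-r}\mathbb E\,q(U,U)\,ds\le Cr^\gamma.\tag{12}$$

We express $q(U,U)$ through increments. Let $m=\bar U-U_1/2$. Since $U$ and $PU$ have the same mean, $q(U,U)=\int|U-\bar U|^2-\int|PU-\bar U|^2$. Expanding the squares gives

$$\int_0^1|U-\bar U|^2=\iint_{u<v}|U_v-U_u|^2,\qquad\int_0^1|PU-\bar U|^2=\frac{|U_1-U_0|^2}{12}+\frac{|m|^2}5,$$

$$|m|^2=\frac12\int_0^1\big(|U_u-U_0|^2+|U_1-U_u|^2\big)du-\frac{|U_1-U_0|^2}4-\iint_{u<v}|U_v-U_u|^2.$$

Hence

$$q(U,U)=\frac65\iint_{u<v}|U_v-U_u|^2-\frac1{10}\int_0^1\big(|U_u-U_0|^2+|U_1-U_u|^2\big)du-\frac{|U_1-U_0|^2}{30}.\tag{13}$$

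Define the continuous nonnegative functions

$$\rho(s,t)=\mathbb E\big|H_s^{-1/2}R_{s,t}\big|^2\le C(t-s),\qquad S(r)=\int_0^{T-r}\rho(t,t+r)\,dt.$$

Replacing $H_s$ by $H_{s+ru}$ changes $U_v-U_u$ by $O(\sqrt r)$ in $L^2$. Thus, uniformly in $u<v$,

$$r\,\mathbb E|U_v-U_u|^2=\rho(s+ru,s+rv)+O(r^{3/2}).$$

Also $\int_0^{T-r}\rho(s+ru,s+rv)\,ds=S(r(v-u))+O(r^2)$, because the two ranges of integration differ by a set of length at most $r$. Inserting these relations in Eqs. (12) and (13) and multiplying by $30r$, we obtain

$$36\int_0^1(1-u)S(ru)\,du-6\int_0^1S(ru)\,du-S(r)\le Cr^\theta.$$

In terms of $G(r)=\int_0^r(r-v)S(v)\,dv$, this reads

$$r^2G''+6rG'-36G\ge-Cr^{\theta+2}.$$

Multiplying by $r^8$ gives

$$\big(r^{14}(r^{-4}G)'\big)'\ge-Cr^{\theta+10}.$$

The function $r^{14}(r^{-4}G)'=r^{10}G'-4r^9G$ vanishes at $0$. Integrating from $0$ therefore yields $(r^{-4}G)'\ge-Cr^{\theta-3}$. Integrating this from $r$ to $T$, and using $\theta<2$, we find

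$$r^{-4}G(r)\le T^{-4}G(T)+Cr^{\theta-2}\le Cr^{\theta-2}.$$

Since $S\ge0$, we have $r\int_0^rS\le G(2r)$ for $r\le T/2$. Consequently

$$\int_0^rS(v)\,dv\le Cr^{\theta+1},\tag{14}$$

and this bound is trivial for $r>T/2$.

Finally, for $0<v<r$,

$$R_{t,t+r}=R_{t,t+v}+R_{t+v,t+r}+(H_{t+v}-H_t)(X_{t+r}-X_{t+v}).$$

As $H$ is bounded, the left side of Eq. (3) is at most $C\big(S(v)+S(r-v)+r^2\big)$. Averaging over $v\in(0,r)$ and using Eq. (14) proves Eq. (3).

### B.5 Proof of Eq. (4)

We adapt the Besov–variation embedding (Friz and Victoir, 2006) to the two-parameter function $R$. Since $R$ is almost surely bounded, we may assume $4/3<p<2$. Put $\beta=1/p\in(1/2,3/4)$ and

$$N(s,t)=\iint_{s<u<v<t}\frac{|R_{u,v}|^2}{(v-u)^{1+2\beta}}\,du\,dv.$$

Eq. (3) with $\theta>2\beta$ gives $\mathbb EN(0,T)<\infty$. Let $\Xi$ be the product of the $\beta/2$-Hölder seminorms of $H$ and $X$. It is almost surely finite.

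Fix $s<t$ and put $h=t-s$. Tile $(s,t)$ by the intervals $[s+2^{-k-1}h,\,s+2^{-k}h]$, $k\ge1$, and their reflections about the midpoint. Choose one point in each tile, and list the points in increasing order as $(u_j)_{j\in\mathbb Z}$. By telescoping and continuity,

$$R_{s,t}=\sum_j\Big[R_{u_j,u_{j+1}}+(H_{u_j}-H_s)(X_{u_{j+1}}-X_{u_j})\Big].$$

Consider two neighboring tiles with lengths comparable to $2^{-k}h$. The second summand is at most $C\,\Xi\, h^{\beta/2}(2^{-k}h)^{\beta/2}$ in norm. By Cauchy–Schwarz, the average of $|R_{u_j,u_{j+1}}|$ over the two tiles is at most $C(2^{-k}h)^{\beta-1/2}N(s,t)^{1/2}$. Averaging over all the points and summing over $k$ gives

$$|R_{s,t}|\le Ch^{\beta-1/2}N(s,t)^{1/2}+C\,\Xi\,h^\beta.$$

Raise this to the power $p$ and sum over a partition. Hölder's inequality and $\sum_iN(t_i,t_{i+1})\le N(0,T)$ give

$$\sum_i|R_{t_i,t_{i+1}}|^p\le CT^{1-p/2}N(0,T)^{p/2}+CT\,\Xi^p.$$

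The right side is finite and does not depend on the partition. ∎

## Appendix C. Proof of Corollary 3

Write $\delta_iX=X_{t_{i+1}}-X_{t_i}$. By Eq. (4) with some $p<2$ and the continuity of $R$, the sum $\sum_i|R_{t_i,t_{i+1}}|^2$ tends to zero almost surely with the mesh. The sums $\sum_i|\delta_iX|^2$ are bounded in probability. By Cauchy–Schwarz, we may replace $\delta_i\hat X$ by $H_{t_i}\delta_iX$ in (a) and (b).

Every subsequence of the partitions has a further subsequence along which, almost surely, the matrix measures with mass $\delta_iX(\delta_iX)^\top$ at $t_i$ converge weakly to $a_s\,ds$. Integrating continuous functions of $H_s$ against these measures, path by path, proves (a) and (b). No adaptedness of $H$ is needed.

For (c), apply Itô's formula to $\int_0^{X_t}dy/\sigma(y,t)$ and then Taylor's formula. With constants depending on the path,

$$B_t-B_s=\sigma_s^{-1}(X_t-X_s)+O\big(|X_t-X_s|^2+|t-s|\big),$$

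and the same holds for $\hat B$. Both solutions are $3/8$-Hölder and $H_s=\hat\sigma_s/\sigma_s$. The increment of $\hat B-B$ over $[s,t]$ is therefore $\hat\sigma_s^{-1}R_{s,t}+O(|t-s|^{3/4})$, and Eq. (4) applies. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

**(iv) implies (i).** Each $g(\cdot,t)$ is the gradient of a convex function, so $(X_t,g(X_t,t))$ is an optimal coupling of $\mu(t)$ and $\hat\mu(t)$. The corresponding coupling of paths has cost $\tilde W_2^2$. Hence $W_2=\tilde W_2$, and this is the coupling of Theorem 1.

**(i) implies (ii).** Under the optimal coupling, $\mathbb E|X_t-\hat X_t|^2\ge W_2^2(\mu(t),\hat\mu(t))$, and (i) forces equality for almost every $t$. By ellipticity, $\mu(t)$ has a density for $t>0$. Brenier's theorem then makes $\hat X_t$ a function of $X_t$ for almost every $t$. Continuity of the paths gives (ii).

**(ii) implies (iii).** Fix $0<t<T$. We show that the restriction of the optimal coupling to $[0,t]$ is optimal for that horizon. The tool is a coupling by change of measure, as in Wang (2011).

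Let $X^1,\dots,X^n$ be independent copies of $X$ on $[0,t]$, and let $\tau=t+\delta\le T$. Continue $X^1$ as a solution of Eq. (1), driven by a new Brownian motion $B$. Continue the other paths on $[t,\tau)$ by

$$dX^i_u=f(X_u^i,u)\,du+\sigma(X^i_u,u)\,dB_u-\frac{2(X^i_u-X^1_u)}{\tau-u}\,du.$$

The process $V_u=\delta^2(\tau-u)^{-2}(X^i_u-X^1_u)$ has drift and diffusion coefficients bounded by $C|V_u|$. Hence $\mathbb E\sup_{t\le u<\tau}|V_u|^2\le C$, uniformly in $\delta$. In particular $X^i$ meets $X^1$ at time $\tau$, and we set $X^i=X^1$ afterwards.

The path $X^i$ solves Eq. (1) driven by a Brownian motion with the added adapted drift $v_u=-2\sigma^{-1}(X^i_u,u)(X^i_u-X^1_u)/(\tau-u)$ on $[t,\tau)$. The bound on $V$ gives $\mathbb E\int_t^\tau|v_u|^2du\le C/\delta$. By Girsanov's theorem, the relative entropy of the law of $X^i$ with respect to $\mu$ is at most half this energy (Lehec, 2013, Proposition 1).

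In particular this law is absolutely continuous with respect to $\mu$. So $(X^i,\mathcal T(X^i))\in\Gamma$ almost surely, and by (ii), $\mathcal T(X^i)|_{[0,t]}$ is a fixed function of $X^i|_{[0,t]}$.

Since $\hat\sigma$ is bounded and $\hat f$ grows at most linearly, $\mathbb E\exp(c\sup_u|\hat X_u|^2)<\infty$ for some $c>0$. The entropy inequality $\int\phi\,d\nu\le\operatorname{Ent}(\nu|\mu)+\log\int e^\phi d\mu$ then gives

$$\mathbb E\sup_u|\mathcal T(X^i)_u|^2\le C/\delta.$$

Apply Eq. (7) to the pairs $(X^i,\mathcal T(X^i))$. The interval $[\tau,T]$ contributes nothing. The interval $[t,\tau]$ contributes a term of $L^1(\mathbb P)$ norm at most $Cn\,\delta\cdot\delta^{-1/2}$. The contribution of $[0,t]$ does not depend on $\delta$, so letting $\delta\to0$ shows that it is almost surely nonnegative.

The restricted pairs are independent samples from the restricted coupling. Its support is therefore cyclically monotone, and it is optimal. By Theorem 1 on $[0,t]$, the path $X|_{[0,t]}$ is a function of $\hat X|_{[0,t]}$. Thus $X$ and $\hat X$ generate the same completed filtration. The optimal coupling is bicausal, which gives (iii).

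**(iii) implies (iv).** First, the infimum defining $AW_2$ is attained. The laws of pairs $(B,\hat B)$ of Brownian motions that are martingales in their joint filtration form a weakly compact set. The cost is continuous on this set, because the marginals are fixed and each solution map is an $L^2$ limit of bounded continuous maps. By (iii) and Theorem 1, the optimal coupling is therefore bicausal.

Now $H_t$ is adapted, and Eq. (5) is an ordinary semimartingale bracket. The martingale $\int\hat\sigma\,d\hat B-\int H\sigma\,dB$ has bracket density $\hat a-2HaH+HaH=0$, so it vanishes. The optimal pair solves

$$dX=f\,dt+\sigma\,dB,\qquad d\hat X=\hat f\,dt+H(X,\hat X,t)\,\sigma\,dB.$$

This system has a Lipschitz drift and bounded smooth diffusion coefficients with bounded derivatives. By the support theorem (Stroock and Varadhan, 1972; Gyöngy and Pröhle, 1990), the support of its law in the uniform norm is the closure of the solutions of its Stratonovich form with $B$ replaced by a Lipschitz path.

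Since $\sigma$ is invertible, these solutions are the pairs $(x,\Theta(x))$, where $x$ is any Lipschitz path starting at $x_0$ and $y=\Theta(x)$ solves

$$\dot y=H(x,y,t)\,\dot x+k(x,y,t),\qquad y_0=\hat x_0.\tag{15}$$

Here $k$ is a smooth function of at most linear growth. The graph of $\Theta$ lies in $\Gamma$, so it is cyclically monotone.

Let $e_1,e_2$ be Lipschitz paths vanishing at $0$. The vector field

$$(\lambda_1,\lambda_2)\longmapsto\big(\langle\Theta(x+\lambda_1e_1+\lambda_2e_2),e_j\rangle\big)_{j=1,2}$$

is $C^1$ and cyclically monotone on $\mathbb R^2$, so it is a gradient. Hence

$$\langle D\Theta(x)e_1,e_2\rangle=\langle e_1,D\Theta(x)e_2\rangle.\tag{16}$$

Fix $0<t<T$, and suppose that $e_1=0$ on $[t,T]$ and $e_2=0$ on $[0,t]$. By Eq. (15), $D\Theta(x)e_2=0$ on $[0,t]$, so the right side of Eq. (16) vanishes. As $e_2$ is arbitrary on $(t,T]$, the continuous path $D\Theta(x)e_1$ vanishes on $[t,T]$.

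If $x_t=x'_t$, apply this with $e_1=(x'-x)\mathbf 1_{[0,t]}$ along the segment from $x$ to $x+e_1$. It gives

$$\Theta(x)_t=\Theta(x+e_1)_t=\Theta(x')_t.$$

Thus $\Theta(x)_t=g(x_t,t)$ for some function $g$.

To see that $g$ is smooth, compute $g(z,t)$ along the straight path from $x_0$ to $z$, and rescale $[0,t]$ to $[0,1]$. Eq. (15) becomes an ordinary differential equation depending smoothly on $(z,t)\in\mathbb R^d\times[0,T]$. So $g$ extends smoothly to that set, and $\Theta(x)_t=g(x_t,t)$ holds on $[0,T]$ by continuity.

Differentiating this identity along smooth paths gives

$$\nabla_xg\,\dot x+\partial_tg=H\dot x+k.$$

For $t>0$ the values $x_t$ and $\dot x_t$ are arbitrary. Hence $\nabla_xg=H(x,g,t)$, also at $t=0$ by continuity, and this matrix is symmetric and positive definite. The relation $y_t=g(x_t,t)$ is closed under uniform limits, so $\hat X_t=g(X_t,t)$ for all $t$, almost surely. This proves (iv) and completes the proof of Theorem 4. ∎

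**Proof of Corollary 5.** Suppose (iv) holds, with $\partial_xg=\hat\sigma(g,t)/\sigma(x,t)$. Then $\hat F(g(x,t),t)-F(x,t)$ does not depend on $x$. Call it $c(t)$. Under the optimal coupling $\hat L=L+c$, so $c(0)=0$. The two processes have the same filtration, and comparing their drifts gives Eq. (6) at $z=L_t$. Since $L_t$ has full support for $t>0$, Eq. (6) holds everywhere by continuity.

Conversely, under Eq. (6) the process $L+c$ solves the equation for $\hat L$. The function $g(x,t)=\hat F(\cdot,t)^{-1}\big(F(x,t)+c(t)\big)$ then satisfies (iv). ∎
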